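# HOW MANY PROGRAMS DOES A SHARED SOLVER NEED? THE VALUE OF FINITE INFORMATION IN POLYNOMIAL ITERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a positive-definite system, the best $K$-step schedule is Chebyshev's when only a spectral interval is known, and that of MINRES when everything is known. We determine what lies between. An observation with $N$ outcomes selects one of $N$ stored schedules. We compute the resulting minimax information price for every $N$, up to factors polynomial in the depth and the conditioning. The exponent solves an obstacle problem and has a closed form. Any fixed improvement of the Chebyshev rate requires order $K^2$ bits, even when extra steps are allowed. At condition number $\kappa$, one more bit of residual accuracy first costs $\sqrt\kappa\,K$ bits of information. This cost falls to $K$ at an explicit transition. Exact knowledge of a small constant fraction of the moments of a regular law leaves the exponent unchanged. When the known moments fix a Chebyshev prefix longer than $K/2$, the same function governs the price after a rescaling by $3/2$.

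## 1 INTRODUCTION

A solver with fixed coefficients can still adapt to its task by storing several schedules and choosing among them. Anonymous (2026) calls the residual polynomial of a schedule its *program*, and calls the loss from sharing one program across spectral laws the *information price*. That work computes the price for small families and evaluates given observations. We ask how far the best observation of a given size can reduce the price when every law with the known moments is possible.

Consider all $K\times K$ positive-definite systems with spectrum in $[1,9]$. MINRES solves each exactly in $K$ steps. The Chebyshev schedule leaves a relative residual of about $2^{-K}$. How many schedules must be stored so that one of them always reaches $3^{-K}$? Refining each of $K$ coefficients by the factor $(3/2)^K$ suggests $(9/4)^{K^2/2}$ schedules. The correct number is

$$3^{K^2/2+O(K\log K)}.$$

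The dimension count fails because the sensitivity of a program to its roots varies exponentially across program space.

**Contributions.** We determine the information price of the best menu of $N$ programs (Theorem 1). For short prefixes, rounding each oracle root to its own precision attains the exponent, and $K\times K$ systems show that no encoding does better. For long Chebyshev prefixes, a determinant calculation gives a second sharp exponent. We also show that the $K^2$ barrier persists for programs of any greater depth (Theorem 2).

**Scope.** We count bits that select scalar coefficients. Vector operations are exact, and the observation may be an arbitrary function of the spectral law.

**Related work.** A single program on a known interval is the classical case (Golub and Varga, 1961). Anonymous (2026) supplies our model, the rank of the oracle map, and the local value of a binary observation. Finite menus also occur in robust optimization (Bertsimas and Caramanis, 2010) and algorithm portfolios (Balcan et al., 2021). We know of no earlier rate for menus of residual polynomials.

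The closest lower bounds concern precision. Greenbaum (1989) analyzes finite-precision CG through polynomials that are small on intervals around the eigenvalues. Musco et al. (2018) bound the degree of such polynomials from below, and note that this does not constrain every method. Sinha (2026) bounds the precision needed by a specified CG implementation. In our coefficient model, the lower bounds cover every selection rule, require no stability of the polynomial, and are matched in the leading constant at depth $K$.

Several tools are borrowed. Constrained potential problems describe CG on a known spectrum (Beckermann and Kuijlaars, 2001). Quantizing roots according to their sensitivity is familiar in speech coding (Gardner and Rao, 1995). Our positive quadrature argument follows Mhaskar et al. (2001). The estimate behind Theorem 2 is related to capacity bounds obtained from partitions (Dubinin and Karp, 2011).

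## 2 PROBLEM SETUP

### 2.1 Programs and Menus

A *law* is a residual-weighted spectral probability measure $\nu$ on $I=[a,b]$, where $0<a<b$ and $\kappa=b/a$. Following Anonymous (2026), fix $\tau>0$ and put

$$\mathcal A_K=\{q:\deg q\le K,\ q(0)=1\},\qquad R_\nu(q)=\int q^2d\nu,\qquad \ell_{\nu,\tau}(q)=\frac{R_\nu(q)+\tau}{R_K^\star(\nu)+\tau}.$$

Here $R_K^\star(\nu)=\min_{\mathcal A_K}R_\nu$, and a minimizer is an *oracle program*. For a single system it is the MINRES polynomial.

Fix $0\le T<K$ and a reference law $\nu_0$. Let $\mathcal M$ contain all laws on $I$ whose moments through degree $2T$ equal those of $\nu_0$. The map from the remaining moments to the oracle program has rank $r=\min\{K,2(K-T)\}$ (Anonymous, 2026, Theorem 1).

An observation with $N$ outcomes selects from a *menu* of at most $N$ programs. The best such observation has value

$$V_N=\inf_{\mathcal P\subset\mathcal A_K,\ |\mathcal P|\le N}\ \sup_{\nu\in\mathcal M}\ \min_{q\in\mathcal P}\ell_{\nu,\tau}(q),$$

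and $V_N-1$ is the remaining information price.

### 2.2 Reference Laws and the Rate Function

Logarithms are natural. Define

$$d\omega=\frac{d\lambda}{\pi\sqrt{(\lambda-a)(b-\lambda)}},\qquad d\omega_0=\frac{\sqrt{ab}}{\lambda}\,d\omega,\qquad g=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad Q=\frac{K\kappa^2}{\kappa-1}.$$

The oracle programs of $\omega_0$ are the Chebyshev programs. At depth $K$, the Chebyshev program has modulus at most $2e^{-Kg}$ on $I$.

For $1\le\beta\le\sqrt\kappa$, let $\Gamma(t)=\log\frac{1-\kappa^{-1}}{1-t^{-2}}$ and

$$\begin{aligned}
x(\beta)&=\tfrac12\int_\beta^{\sqrt\kappa}t\,\Gamma(t)\,dt=\tfrac14\Big[\log\frac{\kappa}{\beta^2}-(\beta^2-1)\Gamma(\beta)\Big],\\
y(\beta)&=\tfrac12\int_\beta^{\sqrt\kappa}\Gamma(t)\,dt=\tfrac12\Big[\log\frac{\beta+1}{\beta-1}-g-\beta\,\Gamma(\beta)\Big],
\end{aligned}$$

with limits taken at $\beta=1$. Define $\Phi$ on $[0,\infty)$ by

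$$\Phi(y(\beta))=x(\beta),\qquad \Phi(y)=y+\log\cosh\big(\tfrac14\log\kappa\big)\ \text{ for }y\ge y(1)=\log\frac{2\sqrt\kappa}{\sqrt\kappa+1}. \tag{1}$$

Thus $\Phi(0)=0$, and the slope $\Phi'=\beta$ decreases from $\sqrt\kappa$ to $1$. Write $\Psi=\Phi^{-1}$.

## 3 THE PRICE OF A FINITE MENU

How much of the price does each additional bit remove? One function answers this for both short and long prefixes.

**Theorem 1 (Price of a finite menu).** *The following hold for all $\kappa>1$, $\tau>0$ and $N\ge1$, with absolute implied constants.*

**(a) Short prefix.** *Suppose that $T=0$, or that $\nu_0=f\omega$ with $\sup f\le M\inf f$ and $K\ge40MT$. Then*

$$\log\big[\tau(V_N-1)\big]=-2Kg-2K\,\Psi\Big(\frac{\log N}{K^2}\Big)+O(\log Q). \tag{2}$$

**(b) Long Chebyshev prefix.** *Suppose that $\nu_0=\omega_0$ and $T<K<2T$, so that $r=2(K-T)$. Then*

$$\log\big[\tau(V_N-1)\big]=-2Kg-\frac{4r}{3}\,\Psi\Big(\frac{3\log N}{2r^2}\Big)+O\Big(\log Q+\frac{\log N}{r^2}\Big). \tag{3}$$

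*In both cases the lower bound already holds over the laws in $\mathcal M$ with $K$ atoms.*

### 3.1 The Cost of Accuracy

In the leading terms of (2) and (3), halving the residual costs $\beta r$ bits at the margin. A covering argument in $r$ dimensions would give $r$ bits. That count becomes correct only after the transition, which occurs at $N=\kappa^{K^2/4}$ in (a) and at $N=\kappa^{r^2/6}$ in (b). The first bits are less effective by the factor $\sqrt\kappa$.

The hard laws in (a) explain the transition. Their roots below $a\beta^2$ need only $O(\log Q)$ bits each, while roots a fixed distance above that point need order $K$ bits. As the menu grows, the boundary moves from $b$ down to $a$. The opening example lies exactly at the transition, since $\kappa=9$ gives $g=\log2$, $y(1)=\log\frac32$ and $x(1)=\frac12\log3$.

Doubling the Chebyshev rate in (a) requires $\log N\sim\Phi(g)K^2$. If $\beta=v\sqrt\kappa$ and $\kappa\to\infty$, then

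$$\frac yg\to\frac{(1-v)^2}{4v},\qquad x\to\frac{v^2-1-2\log v}{4}.$$

Taking $v=3-2\sqrt2$ shows that the cost tends to about $0.92K^2$ bits.

### 3.2 Word Length and Execution

A $K$-step momentum schedule has at most $2K$ coefficients. If each is a $W$-bit word, then $N\le4^{KW}$. For fixed $\kappa$, any fixed improvement of the rate $g$ on all $K\times K$ systems therefore needs $W=\Omega(K)$. This holds even if the coefficients are computed from the exact spectrum.

**Remark (Prefix preservation).** Requiring every program to be a momentum continuation of the common optimal prefix does not change $V_N$. Take a menu of value below $V$, and discard each $q$ for which no law has $\ell_{\nu,\tau}(q)<V$. For each remaining $q$, the set $\{\nu\in\mathcal M:\ell_{\nu,\tau}(q)\le V\}$ is convex and compact, because $R_K^\star$ is concave and continuous. Mixing in a little of a law with a density gives a member with positive-definite Gram matrix. For such a family, Theorem 2 of Anonymous (2026) supplies a minimax program that continues the prefix. Replace $q$ by that program.

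## 4 ADDITIONAL STEPS

Can a longer schedule make better use of a small menu? Its rate per step remains close to $g$.

**Theorem 2 (Deeper programs).** *Under the assumptions of Theorem 1(a), let $L\ge K$ and let $\mathcal P\subset\mathcal A_L$ have at most $N$ elements. Some $\nu\in\mathcal M$ with $K$ atoms satisfies*

$$\min_{q\in\mathcal P}R_\nu(q)\ \ge\ \exp\Big\{-2L\Big(g+\frac{\log N}{K^2}+\frac{C\log Q}{K}\Big)\Big\},$$

*where $C$ is absolute.*

For fixed $\kappa$, an observation of $o(K^2)$ bits thus gives no asymptotic improvement in rate at any depth $L\ge K$, on systems that MINRES solves in $K$ steps.

## 5 DISCUSSION

The rank of the oracle map gives the cost of accuracy once the program is already well localized. The cost of localizing it is global and quadratic in the rank.

Two questions remain. For Chebyshev prefixes between the ranges of Theorem 1, monotonicity in $T$ brackets the exponent, but we have not determined it. We also do not claim that the coefficient of $\log N$ in Theorem 2 is optimal.

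## A PROOFS: POTENTIALS AND POLYNOMIAL RISK

| Result | Proof location |
|---|---|
| Rate function and auxiliary lemmas | Appendix A |
| Upper bounds in Theorem 1 | Appendix B |
| Lower bounds in Theorem 1 | Appendices C.1 and C.2 |
| Theorem 2 | Appendix C.3 |

### A.1 Conventions

Scale so that $b=1$. Write $X\lesssim Y$ if $X\le Q^CY$ for an absolute $C$, and $X\approx Y$ if both directions hold. The *regret* of $q$ is $R_\nu(q)-R_K^\star(\nu)$. It is at least $\tau(\ell_{\nu,\tau}(q)-1)$, with equality for laws with at most $K$ atoms. We therefore bound regret from above for all laws, and risk from below for $K$-atom laws.

Put

$$\lambda(z)=\frac{a+b}2-\frac{b-a}4(z+z^{-1}),\qquad z_0=e^{-g},\qquad \rho=1-Q^{-2}.$$

Then $\lambda(z_0)=0$, and $4K$, $\kappa$, $(b-a)^{-1}$ and $(1-z_0)^{-1}$ are all at most $Q$. In particular, a product of at most $2K$ numbers within $1/Q$ of one lies in $[\frac12,2]$.

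We identify functions on $I$ with even functions of $\phi$ through $\lambda(e^{i\phi})$. Then $\omega$ is the mean $\oint$ over the unit circle, and $\omega_0$ is the Poisson measure at $z_0$. We use

$$\lambda(e^{i\phi})-\lambda(z)=\frac{b-a}{4z}(1-e^{i\phi}z)(1-e^{-i\phi}z), \tag{A.1}$$

$$|1-t\zeta|\le\sqrt{t/t'}\,|1-t'\zeta|\qquad(|\zeta|\le1,\ 0<t'\le t\le1). \tag{A.2}$$

The inequality holds because $|1-t\zeta|^2/t$ decreases on $(0,1]$.

For $u=\sum_{k\ge0}\hat u_k\cos k\phi$, let $\mathcal D(u)=\frac12\sum k\hat u_k^2$. Call a real polynomial $h=\prod_{j=1}^d(1-\zeta_jz)$ *stable* if all $|\zeta_j|<1$; the value $\zeta_j=0$ is allowed. Put $h_t(z)=h(tz)$ and $\Pi(h)=\prod_{i,j}(1-\zeta_i\zeta_j)=\prod_jh(\zeta_j)$. For stable $h$, expanding the logarithms gives

$$\begin{gathered}
\int\log|h|\,d\omega=0,\qquad \int\log|h|\,d\omega_0=\log h(z_0),\\
\log\Pi(h)=-\sum_{k\ge1}\frac1k\Big(\sum_j\zeta_j^k\Big)^2=-2\mathcal D(\log|h|).
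\end{gathered} \tag{A.3}$$

Write $P^\mu(x)=\int\log|x-t|\,d\mu(t)$. For a finite union $E$ of compact positive intervals, let $G_E(\cdot,z)$ be the Green function of its complement with pole $z$. Let $\omega^E$ and $\omega^E_0$ be the harmonic measures at $\infty$ and $0$. We use the standard identities (Saff and Totik, 1997)

$$P^{\omega^E}=G_E(\cdot,\infty)+\log\operatorname{cap}E,\qquad P^{\omega_0^E}=\log|\cdot|+G_E(\cdot,0)-G_E(0,\infty). \tag{A.4}$$

For $E=I$, the measures are $\omega$ and $\omega_0$, and $G_I(0,\infty)=g$.

### A.2 The obstacle problem

**Lemma A.1.** *Every Lipschitz $u\ge0$ on $I$ satisfies*

$$\int u\,d\omega-\mathcal D(u)\le\Phi\Big(\int u\,d\omega_0\Big).$$

*For each $y\ge0$, there are a nondecreasing $u_y\ge0$ with oscillation at most $\frac12\log\kappa$ and a law $\sigma_y$ such that*

$$\tfrac12\omega\le\sigma_y\le\kappa\omega,\qquad P^{\sigma_y}-P^{\sigma_y}(0)=u_y-y-g\ \text{ on }I,\qquad \int u_y\,d\sigma_y=\Phi(y).$$

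*Proof.* Let $y=y(\beta)$ with $\beta>1$. Put $c=a\beta^2$, $E=[a,c]$, and

$$\chi=\beta\omega_0^E-\omega^E=\frac{\mathbf 1_E(t)}{\pi t}\sqrt{\frac{c-t}{t-a}}\,dt,\qquad \sigma_y=\tfrac12(\omega+\beta\omega_0-\chi).$$

Since $(c-t)(b-t)\le bc$, we have $0\le\chi\le\beta\omega_0\le\kappa\omega$. This gives the bounds on $\sigma_y$, whose mass is one. By (A.4), on $I$ the potential $P^{\sigma_y}$ differs by a constant from

$$u_y(x):=\tfrac12\big[G_E(x,\infty)-\beta G_E(x,0)\big]=\frac12\int_c^{\max(x,c)}\sqrt{\frac{t-c}{t-a}}\,\frac{dt}t.$$

Differentiating the integral gives $\partial_\beta u_y=-\frac12G_E(\cdot,0)$. The map $t\mapsto1/t$ carries $\omega_0$ to the equilibrium measure of $[1/b,1/a]$. Hence $\int G_E(\cdot,0)\,d\omega_0$ is the logarithm of a ratio of capacities:

$$\int G_E(\cdot,0)\,d\omega_0=\log\frac{1/a-1/b}{1/a-1/c}=\Gamma(\beta).$$

Since $u_y=0$ at $\beta=\sqrt\kappa$, it follows that $\int u_y\,d\omega_0=y$.

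For $y\ge y(1)$, take $\beta=1$, $\chi=0$ and $u_y=\frac12\log(x/a)+y-y(1)$. The same properties hold. In all cases, (A.4) gives $\int P^{\sigma_y}d\omega_0=P^{\sigma_y}(0)-g$, which identifies the constant in the potential.

By (A.1), the $k$th cosine coefficient of $u_y$ is $-\frac2k\int\cos k\phi\,d\sigma_y$ for $k\ge1$. The bilinear form of $\mathcal D$ therefore satisfies $\mathcal D(u_y,u)=\int u\,d(\omega-\sigma_y)$. Expanding $\mathcal D(u-u_y)\ge0$ gives, for $u\ge0$,

$$\int u\,d\omega-\mathcal D(u)\le\int u\,d(\beta\omega_0-\chi)+\mathcal D(u_y)\le\beta\int u\,d\omega_0+\mathcal D(u_y).$$

Equality holds for $u=u_y$, which vanishes on the support of $\chi$. Thus the maximum subject to $\int u\,d\omega_0=y$ is $\int u_y\,d\sigma_y$. As a function of $y$, it vanishes at zero and has a supporting line of slope $\beta(y)$ at every point. Since $\beta(y)$ is continuous, this function has derivative $\beta(y)$ and equals $\Phi$. □

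**Lemma A.2 (Cells).** *Let $\mu$ be a law with $\frac13\omega\le\mu\le2\kappa\omega$. Split $I$ into consecutive cells $C_1,\dots,C_n$ of mass $1/n$, where $n\le K$. Each cell has length $\gtrsim1$. For any $x_i\in C_i$, any $x\in C_j$ and any monotone $u$,*

$$\Big|\sum_iu(x_i)-n\int u\,d\mu\Big|\le\operatorname{osc}u,\qquad \prod_ix_i\le\kappa e^{nP^\mu(0)},\qquad \prod_{|i-j|\ge2}|x-x_i|\ge e^{nP^\mu(x)}.$$

*Proof.* Each cell has $\omega$-mass at least $1/(2\kappa K)$, which bounds its length. The first inequality telescopes, and the second is its case $u=\log$. For the third, $\log|x-x_i|$ is at least the $\mu$-average of $\log|x-t|$ over the cell adjacent to $C_i$ on the side of $x$. These cells are distinct. The unused cells contribute nonpositive terms to $P^\mu(x)$, because $b=1$. □

### A.3 The oracle program

**Lemma A.3.** *Suppose $R_K^\star(\nu)>0$. The oracle $p$ has simple roots $\xi_1,\dots,\xi_K\in(a,b)$, the Gauss nodes of $\lambda\,d\nu$. Write the Gauss weights as $w_j\xi_j$. Then $\sum w_j\le1$, and each $q\in\mathcal A_K$ has regret $\sum_jw_jq(\xi_j)^2$. Moreover,*

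$$|p(\lambda(z))|\ge\Big(\frac{1-|z|}{1+|z|}\Big)^2\sqrt{R_K^\star(\nu)/\kappa}\qquad(0<|z|<1).$$

*Proof.* The first assertions are classical; see also Anonymous (2026, Remark A.1). The normal equations make $p$ the degree-$K$ orthogonal polynomial of $\lambda\,d\nu$. The regret is $\int(q-p)^2d\nu$, and Gauss quadrature is exact for the polynomial $(q-p)^2/\lambda$. Taking $q=1$ bounds $\sum w_j$.

For $x=\lambda(z)$, orthogonality to $(p(x)-p(t))/(x-t)$ gives

$$p(x)\int\frac{p(t)\,t}{x-t}\,d\nu(t)=\int\frac{p(t)^2\,t}{x-t}\,d\nu(t).$$

Let $S=\int p^2t\,|x-t|^{-2}d\nu$. The right side equals $S(\bar x-t_0)$ for some $t_0\in I$. By Cauchy–Schwarz, the integral on the left has modulus at most $\sqrt{bS}$. Hence $|p(x)|\ge\operatorname{dist}(x,I)\sqrt{S/b}$. Now use $S\ge aR_K^\star(\nu)/\max_{t\in I}|x-t|^2$ and (A.1). □

### A.4 Coordinates for a long prefix

For stable $h$ and a real polynomial $v$, define

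$$\mathsf A_h(v)=\oint|h|^2\big(\operatorname{Im}(v/h)\big)^2,\qquad \mathsf B_h(v)=\oint|v/h|^2.$$

Assume $K<2T$, so that $r=2(K-T)<K$. For $\deg v\le r$, put $v^*(z)=z^rv(1/z)$. On the circle, $\operatorname{Re}(z^{-K}v)$ is a polynomial in $\lambda$. Its value at $\lambda=0$ is

$$\mathcal L(v)=\tfrac12z_0^{-K}\big(v(z_0)+z_0^{2T}v^*(z_0)\big).$$

For every stable $h$, the maximum principle applied to $v/h$ and $v^*/h$ gives

$$|\mathcal L(v)|\le z_0^{-K}h(z_0)\,\|v/h\|_\infty. \tag{A.5}$$

**Lemma A.4.** *The laws with $K$ atoms in $(a,b)$ that match $\omega$ through degree $2T-1$ are parametrized by the stable $h$ of degree at most $r$. The law $\mu_h$ is supported on the zeros of $\operatorname{Re}(z^{-K}h)$. If $h^*(z_0)=0$, then $\int\sqrt{ab}\,\lambda^{-1}d\mu_h=1$. If $q=q_0+\operatorname{Re}(z^{-K}v)$ with $\deg q_0<K-r$ and $\deg v\le r$, then*

$$\int q^2d\mu_h=\int q_0^2\,d\omega+\mathsf A_h(v). \tag{A.6}$$

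*Proof.* Lift the law to a symmetric measure $\mu$ on the circle, and write

$$\int\frac{\zeta+z}{\zeta-z}\,d\mu(\zeta)=\frac{1+\Theta(z)}{1-\Theta(z)}.$$

Under this Herglotz correspondence, symmetric laws with $2K$ atoms are real Blaschke products $\Theta$ of degree $2K$ with $\Theta(0)=0$. The atoms solve $\Theta=1$. The moment condition says $\Theta=O(z^{2T})$, and the absence of endpoint atoms says $\Theta(\pm1)=-1$.

These conditions mean exactly that $\Theta=-z^{2T}h^*/h$ for a stable $h$ of degree at most $r$. On the circle $\Theta=-z^{2K}\bar h/h$, which identifies the support. Evaluation at $z_0$ proves the assertion about mass.

The transform is $1+2\Theta+O(z^{4T})$, so $\mu$ has the Fourier coefficients of $1+\Theta+\bar\Theta$ through order $2K$. Expand

$$q^2=q_0^2+2q_0\operatorname{Re}(z^{-K}v)+\tfrac12|v|^2+\tfrac12\operatorname{Re}(z^{-2K}v^2).$$

The first three terms have frequencies below $2T$ and integrate as under $\omega$. The second integrates to zero. Since $z^{-2K}v^2$ has only negative frequencies, the last term contributes $-\frac12\oint v^2\bar h/h$. Finally,

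$$2\mathsf A_h(v)=\oint|v|^2-\oint v^2\,\bar h/h, \tag{A.7}$$

which proves (A.6). □

Let $X_d$ be the real span of $z,\dots,z^d$. Determinants of quadratic forms refer to this basis. The two identities below are versions of the Bernstein–Szegő determinant and the formula of Jury and Pavlidis (1963).

**Lemma A.5.** *For stable $h=\prod_{j=1}^d(1-\zeta_jz)$, the forms on $X_d$ satisfy*

$$\det\mathsf B_h=\Pi(h)^{-1},\qquad \det\mathsf A_h=2^{-d}\prod_{i<j}(1-\zeta_i\zeta_j)=2^{-d}\Big(\frac{\Pi(h)}{\prod_j(1-\zeta_j^2)}\Big)^{1/2}.$$

*If $d\le K$ and all $|\zeta_j|\le\rho$, then $\|v/h\|_\infty\le Q^2\|v/h\|_2$ whenever $\deg v\le d$.*

*Proof.* The stable polynomials form a connected open set, so by analyticity it suffices to prove the identities for distinct real nonzero $\zeta_j$. The basis $e_j=zh/(1-\zeta_jz)$ of $X_d$ has determinant $\pm\mathcal V$, where $\mathcal V=\prod_{i<j}(\zeta_i-\zeta_j)$. Its $\mathsf B_h$-Gram matrix is $[(1-\zeta_i\zeta_j)^{-1}]$, with Cauchy determinant $\mathcal V^2/\Pi(h)$. This proves the first identity.

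Write $h=\sum_ic_iz^i$. Polarizing (A.7) and using $h(1/\zeta_j)=0$ gives

$$2\mathsf A_h(e_j,z^l)=\sum_{i<l}c_i\zeta_j^{l-1-i}-\sum_{i>l}c_i\zeta_j^{i-l-1}=-\zeta_j^{-1}\Big[c_l+\sum_{i>l}c_i\big(\zeta_j^{i-l}+\zeta_j^{l-i}\big)\Big].$$

The bracket is a polynomial of degree $d-l$ in $\zeta_j+\zeta_j^{-1}$, with leading coefficient $c_d=\pm\prod\zeta_j$. Vandermonde's formula shows that this matrix has determinant $\pm\mathcal V\prod_{i<j}(1-\zeta_i\zeta_j)$. Divide by $\mathcal V$; positivity fixes the sign.

For the last assertion, the functions $v/h$ have the Takenaka–Malmquist orthonormal basis. Each of its $d+1$ elements has modulus $\sqrt{1-|\zeta|^2}/|1-\zeta z|\le\sqrt2\,Q$ on the circle, for some $\zeta\in\{0,\zeta_1,\dots,\zeta_d\}$. Apply Cauchy–Schwarz. □

## B PROOFS: CONSTRUCTING MENUS

### B.1 A common estimate

Put $\gamma=1$ in case (a), where $r=K$, and $\gamma=3/2$ in case (b). Let

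$$H(s)=\frac{r^2}{\gamma}\,\Phi\Big(\frac{\gamma s}r\Big),\qquad\text{so that } H'\ge r.$$

For each $s\ge0$ we construct a menu with regret $\lesssim e^{-2Kg-2s}$ on $\mathcal M$. The logarithm of its size will be at most

$$H(s+C\log Q)\ \text{ in case (a)},\qquad (1+1/r)\,H(s+C\log Q)\ \text{ in case (b)}. \tag{B.1}$$

Equate these expressions to $\log N$ and solve for $s$. Since $H^{-1}$ is $1/r$-Lipschitz, this gives the upper bounds in (2) and (3). If the solution is negative, the Chebyshev program alone suffices.

**Reduction to positive oracle risk.** When $T=0$, take $\nu_0=\omega$. In every case $\nu_0\ge\omega/Q$. The orthonormal Chebyshev basis gives

$$R_K^\star(\omega)^{-1}=1+2\sum_{k=1}^K\cosh^2(kg)\le Qe^{2Kg}. \tag{B.2}$$

With $\delta=Q^{-2}e^{-Kg-s}$, we therefore have $R_K^\star(\nu_0)\ge2\delta^2$. If $R_K^\star(\nu)<\delta^2$, continuity gives $t\le\frac12$ such that $\nu'=(1-t)\nu+t\nu_0\in\mathcal M$ has oracle risk $\delta^2$. Since $R_\nu\le2R_{\nu'}$, it suffices to treat laws with $R_K^\star(\nu)\ge\delta^2$.

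**The energy bound.** Fix such a law, with oracle $p$ and roots $\xi_j=\lambda(e^{i\phi_j})$, where $0<\phi_j<\pi$.

In case (a), (A.1) gives $p(\lambda(z))=\Lambda z^{-K}h(z)$, with $h=\prod_j(1-e^{i\phi_j}z)(1-e^{-i\phi_j}z)$.

In case (b), the $K$-point Gauss rule of $\lambda\,d\nu/\sqrt{ab}$ matches $\omega$ through degree $2T-1$. It is therefore some $\mu_h$ from Lemma A.4, and $p(\lambda(z))=\frac12\Lambda z^{-K}h(z)(1-\Theta(z))$ with $|\Theta(z)|\le|z|$.

In both cases $|p(\lambda(z))|\le\Lambda|z|^{-K}|h(z)|$ in the disk, and $p(0)=1$ gives $\Lambda\approx z_0^K/h(z_0)$. Apply Lemma A.3 on $|z|=1-Q^{-6}$, followed by the minimum modulus principle. For an absolute $C_0$,

$$|h(z)|\ge m:=Q^{-C_0}e^{-s}h(z_0)\quad\text{for }|z|\le1-Q^{-6},\qquad \Lambda m\approx e^{-Kg-s}. \tag{B.3}$$

Now apply Lemma A.1 to $u=(\gamma/r)\log(|h_\rho|/m)\ge0$. Using (A.3) and $h(\rho z_0)\le2h(z_0)$, we obtain

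$$\log\big[m^{-r}\,\Pi(h_\rho)^{\gamma/2}\big]\le H(s+O(\log Q)). \tag{B.4}$$

### B.2 Short prefixes: rounding the roots

Let $E_j=|h(\rho^2e^{i\phi_j})|\ge m$. Then $\prod_jE_j=\Pi(h_\rho)^{1/2}$. Round $\phi_j$ down to a multiple of $\pi2^{-n_j}$, where

$$n_j=\big\lceil\log_2(Q^4E_j/m)\big\rceil.$$

The rounding error is at most $Q^{-3}m/E_j\le Q^{-3}$. Let $\hat h$ and $q\in\mathcal A_K$ be the polynomial and program with the rounded angles. Then $\hat h(z_0)\ge h(z_0)/2$.

Each factor of $h(\rho^2e^{i\phi_j})$ has modulus at least $Q^{-2}$. By (A.2), the corresponding factor of $\hat h(e^{i\phi_j})$ is at most $1+2/Q$ times as large. For the factor that vanished before rounding, this ratio is at most $m/(QE_j)$. Thus

$$|\hat h(e^{i\phi_j})|\le(1+2/Q)^{2K}m/Q\le m,\qquad |q(\xi_j)|\le2\Lambda m.$$

Lemma A.3 and (B.3) give the required regret.

By (B.4), $(\log2)\sum_jn_j\le H(s+O(\log Q))+O(K\log Q)$. Also $|\log(E_j/h(z_0))|=O(K\log Q)$, so each $n_j$ lies within $O(K\log Q)$ of $s/\log2$. There are $Q^{O(K)}$ possible vectors $(n_j)$, and each allows at most $2^{\sum n_j}$ programs. Since $H'\ge K$, the total satisfies (B.1). □

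### B.3 Long prefixes: a random menu

**An ellipsoid of good programs.** For a large absolute $C_1$, let

$$\mathcal E=\{\Delta\in X_r:\ m^{-2}\mathsf A_h(\Delta)+\mathsf B_{h_\rho}(\Delta)\le Q^{-C_1}\}.$$

We have $\mathcal L(h)=1/\Lambda$. For $\Delta\in\mathcal E$, (A.5) and Lemma A.5 applied to $h_\rho$ give $|\mathcal L(\Delta)|\le1/(2\Lambda)$. Hence $v=h+\Delta$ defines a program $q_v=\operatorname{Re}(z^{-K}v)/\mathcal L(v)$. By Lemma A.3 and (A.6), its regret is at most

$$\sqrt\kappa\int q_v^2\,d\mu_h\le4\sqrt\kappa\,\Lambda^2\mathsf A_h(\Delta)\lesssim e^{-2Kg-2s}.$$

It remains to find a small set that meets every such $h+\mathcal E$.

**Its volume.** Put $D(t)=\det(m^{-2}\mathsf A_{h_t}+\mathsf B_{h_\rho})$, so that $\operatorname{vol}\mathcal E\ge Q^{-O(r)}D(1)^{-1/2}$.

For $\rho\le t\le1-Q^{-6}$, (B.3) and (A.2) give $m\le|h_t|\le2|h_\rho|$ on the circle. An analytic function $Z$ vanishing at zero has $\|\operatorname{Im}Z\|_2^2=\frac12\|Z\|_2^2$. Therefore $m^{-2}\mathsf A_{h_t}\succeq\frac12\mathsf B_{h_t}\succeq\frac18\mathsf B_{h_\rho}$ on $X_r$. By (A.3), $\Pi(h_t)$ is nonincreasing in $t$. Lemma A.5 now gives

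$$0<D(t)\le9^rm^{-2r}\det\mathsf A_{h_t}\le Q^{O(r)}m^{-2r}\,\Pi(h_\rho)^{1/2}. \tag{B.5}$$

The lower bound (B.3) need not hold on the unit circle, so we extrapolate to $t=1$. By (A.7),

$$2\mathsf A_{h_t}(z^i,z^j)=\mathbf 1_{i=j}-[z^{r-i-j}]\prod_{l=1}^r\frac{z-t\zeta_l}{1-t\zeta_lz}.$$

Each entry is a polynomial in $t$ of degree at most $2r$, so $\deg D\le2r^2\le Q^2/8$. A polynomial of degree $n$ bounded by one on $[-1,1]$ is bounded by $\cosh(n\sqrt{2\varepsilon})$ at $1+\varepsilon$, by Chebyshev's extremal property. After rescaling, $\varepsilon\le4Q^{-4}$ here. Thus the final bound in (B.5), multiplied by two, holds at $t=1$.

**One distribution for all laws.** Choose $\tilde h=\prod_{j=1}^r(1-\tilde\zeta_jz)$ uniformly among the $Q^{O(r)}$ real polynomials with $\tilde\zeta_j\in Q^{-4}(\mathbb Z+i\mathbb Z)$ and $|\tilde\zeta_j|\le\rho$. Then choose $v$ uniformly from $\tilde h+\{\Delta\in X_r:\mathsf B_{\tilde h}(\Delta)\le49\}$.

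One choice of $\tilde h$ comes from rounding the real and imaginary parts of each $\rho\zeta_j$ toward zero. For this choice $\frac12\le|\tilde h/h_\rho|\le2$ on the circle. Since $|h|\le2|h_\rho|$, every $\Delta\in\mathcal E$ satisfies

$$\|(h+\Delta-\tilde h)/\tilde h\|_2\le4+2+1.$$

The sampled ellipsoid therefore contains $h+\mathcal E$. Moreover $\det\mathsf B_{\tilde h}\ge4^{-r}\Pi(h_\rho)^{-1}$. Consequently, by (B.4),

$$\Pr(v\in h+\mathcal E)\ge Q^{-O(r)}\Big(\frac{\det\mathsf B_{\tilde h}}{D(1)}\Big)^{1/2}\ge Q^{-O(r)}m^r\,\Pi(h_\rho)^{-3/4}\ge\epsilon:=e^{-H(s+C_2\log Q)}.$$

Ellipsoids in $\mathbb R^r$ have VC dimension $O(r^2)$. By the ε-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989), some $O(r^2\epsilon^{-1}\log(2/\epsilon))$ points meet every ellipsoid of probability at least $\epsilon$. Take the programs $q_v$ of those points with $\mathcal L(v)\ne0$. The inequality $\log X\le X/r+\log r$, applied to $X=\log(2/\epsilon)$, gives (B.1). □

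## C PROOFS: LOWER BOUNDS

### C.1 Short prefixes

Let $y=\Psi(K^{-2}\log N)$. Split $I$ into $K$ cells $C_j$ of equal $\sigma_y$-mass, and let $J_j$ be the middle third of $C_j$ by length. These intervals have lengths and mutual distances $\gtrsim1$. Put $\Omega=\prod_jJ_j$.

**Every $\xi\in\Omega$ supports a law in $\mathcal M$ with weights $\gtrsim1$.** For $T=0$, use equal weights. Otherwise let $\alpha_j=\nu_0(C_j)\ge1/(M\kappa K)\gtrsim1$. Each cell has angular length at most $2\pi/K$, since $\sigma_y\ge\omega/2$. For a polynomial $F$ of degree at most $2T$, Bernstein's inequality $\|\partial_\phi F\|_{L^1(\omega)}\le2T\|F\|_{L^1(\omega)}$ gives

$$\sum_j\int_{C_j}|F-F(\xi_j)|\,d\nu_0\le\frac{4\pi MT}K\int|F|\,d\nu_0\le\frac13\int|F|\,d\nu_0.$$

It follows that $\int|F|\,d\nu_0\le\frac32\sum_j\alpha_j|F(\xi_j)|$, and hence

$$\Big|\int F\,d\nu_0-\sum_j\alpha_jF(\xi_j)\Big|\le\frac12\sum_j\alpha_j|F(\xi_j)|.$$

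By Hahn–Banach, the quadrature error equals $\sum_j\theta_j\alpha_jF(\xi_j)$ for some $|\theta_j|\le\frac12$. The weights $(1+\theta_j)\alpha_j$ define the required law.

**One program serves few configurations.** Let $p_\xi=\prod_j(1-\lambda/\xi_j)$ and $\underline u_j=\min_{C_j}u_y\ge0$. By Lemmas A.1 and A.2, for all $\xi\in\Omega$ and $x\in J_j$,

$$\Big|\frac{p_\xi(x)}{x-\xi_j}\Big|\ge m_j:=Q^{-C_0}e^{K(\underline u_j-g-y)}.$$

Put $\delta=Q^{-C}e^{-K(g+y)}$, with $C$ large. Say that $q\in\mathcal A_K$ *serves* $\xi$ if $|q(\xi_j)|\le\delta$ for all $j$. Interpolation at $0,\xi_1,\dots,\xi_K$ gives

$$\frac{q(x)}{p_\xi(x)}=1+\sum_i\frac{q(\xi_i)\,x}{\xi_i\,p_\xi'(\xi_i)\,(x-\xi_i)}.$$

Suppose that $q$ serves both $\xi$ and $\xi'$, and take $x=\xi_j'\ne\xi_j$. For large $C$, the terms with $i\ne j$ have total modulus at most $\frac12$. Multiplying by $x-\xi_j$ yields

$$|\xi_j'-\xi_j|\le2(1+\kappa)\delta/m_j.$$

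For large $C$, the fraction of $\Omega$ served by $q$ is therefore at most

$$\prod_j\frac{4(1+\kappa)\delta}{m_j|J_j|}\le Q^{-K}e^{-K\sum_j\underline u_j}\le Q^{-K}\kappa^{K/2}e^{-K^2\Phi(y)}<\frac1N.$$

The second inequality uses Lemma A.2 and $\operatorname{osc}u_y\le\frac12\log\kappa$. Every menu of size $N$ thus leaves some $\xi$ unserved. Under the law supported on that $\xi$, each of its programs has risk $\gtrsim\delta^2$. This completes the proof of (2). □

### C.2 Long prefixes

Put $n=K-T-1$ and $d=2n+1=r-1$. Define

$$y=\Psi\Big(\frac{3\log N}{2r^2}\Big),\qquad s=\tfrac43ny,\qquad u=\tfrac43n\,u_y,\qquad \mu=\tfrac43\sigma_y-\tfrac13\omega.$$

The law $\mu$ satisfies the hypotheses of Lemma A.2, and $n(P^\mu-P^\mu(0))=u-s-ng$ on $I$.

**A reference polynomial.** Choose one point $x_j=\lambda(e^{i\phi_j})$ in each of the $n$ cells of $\mu$. Set

$$\tilde h(z)=\prod_{j=1}^n(1-\rho e^{i\phi_j}z)(1-\rho e^{-i\phi_j}z),\qquad m=e^{-s}\tilde h(z_0).$$

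For $n=0$ the product is one, and the estimates through (C.1) are immediate.

Let $t\in\{\rho,1\}$ and $x=\lambda(e^{i\phi})$. By (A.1) and (A.2), the $j$th pair of factors at $te^{i\phi}$ has modulus at least $4\rho^2|x-x_j|/(b-a)$. It also has modulus at least $Q^{-4}$; use this second bound for the cell of $x$ and its neighbors. Furthermore $\tilde h(z_0)\le2\prod_j4z_0x_j/(b-a)$. Lemma A.2 gives

$$|\tilde h(te^{i\phi})|\gtrsim m\,e^{u(x)}\ge m.$$

Average the logarithm at $t=1$, and separately sum it over the points $\rho e^{\pm i\phi_j}$. This yields

$$\log\frac1m\ge\int u\,d\omega-O(\log Q),\qquad \log\Pi(\tilde h)\ge2n\log m+2n\int u\,d\mu-O(r\log Q).$$

Since $d-\frac32n\ge\frac n2$ and $\frac14\omega+\frac34\mu=\sigma_y$, we obtain

$$\log\big[m^{-d}\,\Pi(\tilde h)^{3/4}\big]+O(r\log Q)\ \ge\ 2n\int u\,d\sigma_y=\tfrac83n^2\Phi(y)\ \ge\ (1-4/r)\log N. \tag{C.1}$$

**A family of laws.** Let $\mathcal F=\tilde h+\{\Delta\in X_d:\mathsf B_{\tilde h}(\Delta)\le Q^{-6}\}$. By Lemma A.5, each $h\in\mathcal F$ satisfies $|h/\tilde h-1|\le\frac14$ on the closed disk, so it is stable. Let $\zeta_j$ and $\tilde\zeta_j$ be the $d$ reciprocal roots of $h$ and $\tilde h$, padded with zeros. The identity $\prod_j\tilde h(\zeta_j)=\prod_jh(\tilde\zeta_j)$ gives $\Pi(h)\ge4^{-d}\Pi(\tilde h)$. Hence

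$$\det\mathsf A_h/\det\mathsf B_{\tilde h}\ge2^{-O(d)}\,\Pi(\tilde h)^{3/2}\quad\text{on }X_d. \tag{C.2}$$

For $h\in\mathcal F$, put $k=(1-z_0z)h$. It is stable, has degree at most $r$, and satisfies $k^*(z_0)=0$. By Lemma A.4, $\nu_h=\sqrt{ab}\,\lambda^{-1}\mu_k$ is a $K$-atom law in $\mathcal M$.

**One program serves a small volume.** With $C$ large, set

$$\Lambda=z_0^K/\tilde h(z_0),\qquad \theta=Q^{-C}N^{-8/r^2},\qquad \delta=\theta\Lambda m=\theta e^{-Kg-s}.$$

Write $q\in\mathcal A_K$ as $q_0+\operatorname{Re}(z^{-K}v)$, as in Lemma A.4. Say that $q$ serves $h$ if $R_{\nu_h}(q)\le\delta^2$. In that case (A.6) gives

$$\int q_0^2\,d\omega+\mathsf A_k(v)\le\sqrt\kappa\,\delta^2.$$

By (B.2), $|q_0(0)|\lesssim\theta$. Since $q(0)=1$, we have $\mathcal L(v)\ge\frac12$ for large $C$. Then (A.5) shows that $Z=v/k$ satisfies $\|Z\|_\infty\ge\Lambda/4$.

On the circle $|k|\gtrsim m$, so $\|Z-Z(0)\|_2=\sqrt2\,\|\operatorname{Im}Z\|_2\lesssim\theta\Lambda$. The modulus of $k$ is within a factor two of that of $(1-z_0z)\tilde h$. Applying Lemma A.5 to the latter gives $\|Z-Z(0)\|_\infty\lesssim\theta\Lambda$. For large $C$, it follows that $|Z|\ge\Lambda/8$ on the whole circle.

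Suppose that $q$ also serves $h_1$, with corresponding $k_1$ and $Z_1$. Then $h_1/h=Z/Z_1$. The inequality $|\sin(\alpha-\alpha')|\le|\sin\alpha|+|\sin\alpha'|$ gives

$$|h|\,\big|\operatorname{Im}(h_1/h)\big|\le\frac{8|h_1|}{\Lambda}\big(|\operatorname{Im}Z|+|\operatorname{Im}Z_1|\big).$$

Because $|h_1|\approx|k|\approx|k_1|$, we get $\mathsf A_h(h_1-h)\lesssim\theta^2m^2$. The set served by $q$ is thus contained in an ellipsoid centered at $h$. By (C.2) and (C.1), its relative volume in $\mathcal F$ is at most

$$Q^{O(r)}(\theta m)^d\,\Pi(\tilde h)^{-3/4}\le Q^{O(r)}\theta^dN^{-1+4/r}.$$

Since $d\ge r/2$, this is less than $1/N$ for large $C$. For every menu of size $N$, some $\nu_h$ therefore gives all its programs risk greater than $\delta^2$. As $s\le\frac23ry$, this completes the proof of (3). □

### C.3 Proof of Theorem 2

Use the cells and laws of Appendix C.1 for $\sigma=\frac12(\omega+\omega_0)=\sigma_{y(1)}$. Suppose that for every $\xi\in\Omega$, some $q\in\mathcal P$ satisfies $\max_j|q(\xi_j)|\le\delta$. Since the weights are $\gtrsim1$ and $L\ge K$, it suffices to show that

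$$\log(1/\delta)\le L\big(g+K^{-2}\log N+O(K^{-1}\log Q)\big). \tag{C.3}$$

Some $q$ serves a fraction at least $1/N$ of $\Omega$. Let $E$ be $\{x\in I:|q(x)|\le\delta\}$ with isolated points removed. Then $\prod_j|E\cap J_j|\ge Q^{-O(K)}/N$. Let $\mu$ place mass $1/K$ uniformly on each $E\cap J_j$.

For signed measures of mass zero and finite energy, $\langle\eta,\eta'\rangle=-\int P^\eta d\eta'$ is an inner product. The mean of $\log|x-t|$ over a set of length $l$ is at least $\log(l/(2e))$. Together with Lemma A.2, this gives

$$KP^\mu(x)\ge KP^\sigma(x)+\log|E\cap J_j|-O(\log Q)\qquad(x\in J_j).$$

Also $P^\sigma$ is monotone on $I$, with oscillation $\frac12\log\kappa$. Hence

$$\|\mu-\sigma\|^2=\int(P^\sigma-P^\mu)\,d\mu+\int P^\sigma d(\mu-\sigma)\le\frac{\log N}{K^2}+O\Big(\frac{\log Q}K\Big).$$

Put $\eta_0=\omega_0^E-\omega_0$ and $\eta_\infty=\omega^E-\omega$. By (A.4), their potentials are constant on $E$. Both are therefore orthogonal to $\mu-\frac12(\omega_0^E+\omega^E)$, and

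$$\|\mu-\sigma\|^2\ge\tfrac14\|\eta_0+\eta_\infty\|^2\ge\langle\eta_\infty,\eta_0\rangle=\int G_E(\cdot,\infty)\,d\omega_0=G_E(0,\infty)-g.$$

The last equality holds because $G_E(\cdot,\infty)-G_I(\cdot,\infty)$ is bounded and harmonic off $I$. Finally, the Bernstein–Walsh inequality gives $1=|q(0)|\le\delta\,e^{LG_E(0,\infty)}$. Combining the last three estimates proves (C.3). □
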